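# The Least KL Cost of Gaussian and Softmax Policies in Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian certificates for offline contextual bandits write a policy as a mixture of decision rules and charge the KL divergence of that mixture to a prior. One policy has many such mixtures, and we ask how small the charge can be. For Linear Independent Gaussian (LIG) policies with $K$ actions and parameters of norm at most $B$, the usual Gaussian mixture costs $KB^2/2$. We prove that this is the least dimension-free cost at every radius if and only if $K\le3$. For all $K$ and $B$, the least cost is
$$KB^2\exp\big(-\tfrac12(\sqrt{2\ln K}-B)_+^2\big)$$
up to powers of $\ln K$, which is $K^{o(1)}$ at any fixed radius. For softmax policies with $K\ge e^B$ it is $\Theta(B(e^B-1))$. At small radius we find the exact constant for both classes. It comes from the Gaussian propeller theorem and is attained by rules that compare three random actions. Our mixtures reproduce the policies exactly, so only the complexity term of a certificate changes.

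## 1 Introduction

A recommender system or a treatment protocol is rarely replaced without evidence that its successor is better. In offline contextual bandits, that evidence must come from the logs of the current system. PAC-Bayesian bounds supply it as a high-probability upper bound on the risk of a candidate policy.

These bounds require the policy to be an average of deterministic decision rules. Sakhi, Alquier and Chopin (2023) proved that such an average always exists. They also introduced LIG policies, which come with a natural one: perturb the parameter with Gaussian noise and play the best-scoring action.

The average is not unique. A policy fixes the law of the action at each context, and leaves free the way different contexts are coupled. The risk does not depend on this coupling, but the KL divergence does. In this work we optimize the coupling, and determine when the natural Gaussian choice is the right one.

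## 2 Preliminaries

### 2.1 Setting

There are $K\ge2$ actions and costs $c(x,a)\in[-1,0]$. The risk of a policy is $R(\pi)=\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}c(x,a)$. A logging policy $\pi_0$ with full support produces i.i.d. data $(x_i,a_i,c_i)_{i\le n}$.

We identify a context with its normalized feature vector $x\in S^{p-1}$. A parameter $\mu=(\mu_1,\dots,\mu_K)$ has *radius* $\max_a\|\mu_a\|$ and defines two policies:
$$\pi^{\rm G}_\mu(a|x)=\mathbb P_{Z\sim\mathcal N(0,I_K)}\Big(\arg\max_b\{\langle\mu_b,x\rangle+Z_b\}=a\Big),\qquad \pi^{\rm S}_\mu(a|x)\propto e^{\langle\mu_a,x\rangle}.$$
The first is the LIG policy, with its scale absorbed into $\mu$. The second is the softmax policy.

Throughout,
$$L=\sqrt{2\ln K},\qquad m_K=\mathbb E\max_{a\le K}Z_a\asymp L,$$
and $C$ is an absolute constant that may change from line to line.

### 2.2 Related Work: Bounds and Representations

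The view of policies as mixtures is due to Seldin et al. (2011), and was developed by London and Sandler (2019) and Sakhi et al. (2023). Later work improved the estimator and the concentration inequality (Aouali et al., 2023; Gabbianelli et al., 2024; Sakhi et al., 2024).

Minimizing information over all mixtures with given marginals is not a new idea. For finite families, Montina et al. (2013) identify this minimum with the amortized one-way communication cost of exact simulation. The representation dimension of private learning is an approximate relative (Beimel et al., 2013; Feldman and Xiao, 2015). Regev and Toner (2009) simulate a single inner product exactly with two bits, and we use their protocol. Liberty et al. (2026) find exponential growth in the norm for attention coresets, which are approximate and dimension-dependent. We know of no previous evaluation of the minimum for LIG or softmax policies.

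**Limitations.** When the bandit bounds above are instantiated for linear policies, the KL term is that of a Gaussian perturbation. This leaves two issues.

- **Every action is charged.** The term is proportional to $\sum_a\|\mu_a\|^2$, and it multiplies a variance term that is already of order $K$.
- **There is no benchmark.** Without a lower bound over all mixtures, one cannot tell how much of this cost is necessary.

### 2.3 The Price of a Policy Class

A *representation* of a family $(\pi_\mu)$ consists of jointly measurable rules $d_\theta:S^{p-1}\to[K]$, a prior $P$ on $\theta$, and distributions $Q_\mu$ such that
$$Q_\mu\big(d_\theta(x)=a\big)=\pi_\mu(a|x)\qquad\text{for all }\mu,x,a.$$
The rules and the prior do not depend on $\mu$. The *cost* of $\mu$ is $\mathrm{KL}(Q_\mu\|P)$.

> The **price** of a class at radius $B$ is its least dimension-free cost:
> $$\kappa_K(B)=\sup_p\ \inf_{\text{representations}}\ \sup_{\max_a\|\mu_a\|\le B}\mathrm{KL}(Q_\mu\|P).$$

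We write $\kappa^{\rm G}$ and $\kappa^{\rm S}$ for the two classes. The Gaussian representation $Q_\mu=\mathcal N(\mu,I)$, $P=\mathcal N(0,I)$ gives $\kappa^{\rm G}_K(B)\le KB^2/2$. Its *efficiency* is
$$\mathcal E_K(B)=\frac{\kappa^{\rm G}_K(B)}{KB^2/2}\le1.$$

**Contributions.**

- We prove that $\mathcal E_K\equiv1$ exactly when $K\le3$, and compute its limit at small radius for every $K$ (Theorem 4.1).
- We determine $\mathcal E_K(B)$ up to logarithms for all $K$ and $B$, with a transition at $B=\sqrt{2\ln K}$ (Theorem 4.2).
- We determine the price of softmax policies up to a constant whenever $K\ge e^B$ (Theorem 5.1).

## 3 Motivating the Price

Consider the linearized logarithmic smoothing estimator
$$\hat R^\lambda_n(\pi)=-\frac1{\lambda n}\sum_{i=1}^n\pi(a_i|x_i)\ln\Big(1-\frac{\lambda c_i}{\pi_0(a_i|x_i)}\Big).$$
Sakhi et al. (2024) prove that for fixed $P$, $\lambda>0$ and $\delta$, with probability at least $1-\delta$, every $Q$ and its induced policy $\pi_Q$ satisfy
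$$R(\pi_Q)\le\hat R_n^\lambda(\pi_Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{\lambda n}.$$
Only the KL term depends on the representation. Hence, for any fixed $\kappa>\kappa_K(B)$, with probability at least $1-\delta$,
$$R(\pi_\mu)\le\hat R_n^\lambda(\pi_\mu)+\frac{\kappa+\ln(1/\delta)}{\lambda n}\qquad\text{for all $\mu$ of radius at most }B.\tag{1}$$
The same substitution applies to the Catoni and Bernstein bounds of Sakhi et al. (2023). The cheaper mixture never has to be sampled, since the deployed policy is still $\pi_\mu$.

## 4 Analysis of LIG Policies

### 4.1 Exact constants

For a measurable partition $A_1,\dots,A_k$ of $\mathbb R^p$ and $g\sim\mathcal N(0,I_p)$, the **propeller theorem** states that
$$\sum_{a=1}^k\big\|\mathbb E[g\mathbf 1_{A_a}(g)]\big\|^2\le\Lambda_k,\qquad\Lambda_2=\frac1\pi,\qquad\Lambda_k=\frac9{8\pi}\quad(k\ge3).\tag{2}$$
It is due to Khot and Naor (2009) for $k\le3$, Heilman et al. (2013) for $k=4$, and OpenAI (2026) in general. Heilman (2026, Remark 1.2) shows that a partition attaining $9/(8\pi)$ has exactly three cells of positive measure.

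**Theorem 4.1.** *Let $e_K=m_K^2/((K-1)\Lambda_K)$. For all $K\ge2$ and $B>0$,*
$$\mathcal E_K(B)\ge e_K,\qquad\text{and}\qquad\mathcal E_K(B)\le(1+CLB)\,e_K\quad\text{if }B\le\frac1{CL}.$$
*Moreover, $e_2=e_3=1$ and $e_K<1$ for $K\ge4$. Thus $\kappa^{\rm G}_K(B)=KB^2/2$ for every $B$ if and only if $K\le3$.*

The proof is in Appendix A.3. Numerically, $e_4\approx0.99$, $e_{100}\approx0.18$ and $e_{1000}\approx0.03$.

A decision rule is a partition of the contexts, and (2) limits how well it can correlate with the scores. Three cells do best. Accordingly, our mixture draws three actions at random and plays an amplified LIG policy among them, much as the rounding algorithm of Khot and Naor uses three clusters. A rarely used second component makes the mixture exact.

### 4.2 Going beyond small radii

**Theorem 4.2.** *For all $K\ge2$ and $B>0$,*
$$\frac1{CL^3}\,e^{-(L-B)_+^2/2}\le\mathcal E_K(B)\le CL^{17}e^{-(L-B)_+^2/2}.$$
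*Moreover, $\mathcal E_K(B)\to1$ as $B/L\to\infty$, uniformly in $K$.*

The proof is in Appendix A.4. As $K$ grows, there are three regimes.

- For fixed $B$, the price is $e^{B\sqrt{2\ln K}}$ up to logarithms, hence $K^{o(1)}$.
- For $B=tL$ with $0<t\le1$, it is $K^{2t-t^2+o(1)}$.
- For $B\gg L$, the Gaussian representation is asymptotically optimal, constant included.

The construction moves almost all the noise into intercepts shared by all contexts, which cost nothing. Given these intercepts, only a short list of actions has an appreciable chance of winning at any context. Apart from a rare correction, only this list is charged.

## 5 Softmax Policies

For softmax policies, the price stays bounded as the number of actions grows.

**Theorem 5.1.** *Let $K\ge2$ and $B>0$.*

*(i) We have $\kappa^{\rm S}_K(B)\ge\frac{K-1}{2K\Lambda_K}B^2$. For $B\le1/C$, the reverse inequality holds up to a factor $1+CB$. For $K\ge3$, the coefficient is $\frac{4\pi}9(1-\frac1K)$.*

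*(ii) We have $\kappa^{\rm S}_K(B)\le CB(e^B-1)$. If $K\ge e^B$, then also $\kappa^{\rm S}_K(B)\ge B(e^B-1)/C$.*

The proofs are in Appendices A.3 and A.5. The upper bound in (ii) uses rejection sampling. The difficulty is that one finite list of proposals must contain an accepted proposal at every context simultaneously. A simpler version, with a worse dependence on $B$, works around any logging policy.

**Proposition 5.2.** *Let $\Psi$ map contexts to the unit sphere of a separable Hilbert space, and put $w_a=\sup_x\pi_0(a|x)$. The policies $\pi_v(a|x)\propto\pi_0(a|x)e^{\langle v_a,\Psi(x)\rangle}$ with $\max_a\|v_a\|\le B$ have a representation whose prior induces $\pi_0$ and whose cost is at most*
$$Ce^{2B}\sum_aw_a\|v_a\|^2.$$

Each action is thus charged in proportion to its largest logging probability. The proof is in Appendix A.1.

## 6 Consequences for Certificates

Let $\pi_0$ be uniform. Since $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, every fixed policy satisfies $\mathbb E\hat R_n^\lambda(\pi)\le R(\pi)+\lambda K/2$. With the best $\lambda$, the right side of (1) therefore exceeds the true risk in expectation by at most
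$$\sqrt{2K(\kappa+\ln(1/\delta))/n}.$$
For fixed $B$ and $\delta$, the following sample sizes make this gap a small constant.

| Class and representation | KL term | Sample size |
|---|---|---|
| LIG, Gaussian | $KB^2/2$ | $O(K^2)$ |
| LIG, Theorem 4.2 | $K^{o(1)}$ | $K^{1+o(1)}$ |
| Softmax, Theorem 5.1 | $O(1)$ | $O(K)$ |

The first row is tight for this certificate. If $c\equiv-1$, its expected gap is at least $\min(1,\lambda K)/C+KB^2/(2\lambda n)$.

**Take away.** A factor $K^{1-o(1)}$ in the sample size of the Gaussian certificate is due to the choice of mixture. This comparison concerns the certification of a given ball of policies, and says nothing about the minimizer of a bound over all posteriors. Likewise, our lower bounds constrain the KL term and not other kinds of generalization bounds.

## 7 Conclusion

The Gaussian representation of LIG policies is optimal for two or three actions, and asymptotically optimal at large radius. With many actions and a fixed radius, it overpays by a factor of nearly $K$.

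We have not optimized the constants or logarithmic factors, so the gains in Section 6 are asymptotic. The exact powers of $L$ in Theorem 4.2 remain open, as does the order of the softmax price when $K<e^B$. Our sharp results concern balls around the uniform policy. It would be useful to have their analogues around a general $\pi_0$.

## A Discussions and Proofs

Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. We use
$$\frac{\varphi(t)}{1+t_+}\le\bar\Phi(t)\le e^{-t_+^2/2},\qquad\bar\Phi(L)\le\frac1{2K}.$$

### A.1 Building representations

We draw $\theta$ in stages. By the chain rule, the cost is the sum of the expected conditional divergences. A stage with the same law under $P$ and $Q_\mu$ is free. In particular, rules may be randomized, and a mixture with fixed weights costs the weighted average of its components. We allow any finite set of outcomes, and call a representation with outcomes $\{0,1\}$ a *coin*.

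Fix a smooth nondecreasing $\chi$ with bounded derivatives, such that $\chi(s)=s$ for $s\le0$ and $\chi(s)\le\min(s,1)$. The clamp $\chi_R(s)=\operatorname{sign}(s)(R+\chi(|s|-R))$ is the identity on $[-R,R]$ and takes values in $[-R-1,R+1]$.

Call a positive $C^4$ function $f$ *tame* if $|\partial^\alpha f|\le Cf$ for $1\le|\alpha|\le4$. Equivalently, these derivatives of $\ln f$ are bounded by an absolute constant. Products and quotients of two tame functions are tame. So are positive combinations of any number of them with a common constant, and differences $f-g$ with $g\le f/2$.

The first lemma is a Richardson extrapolation at a random level, in the spirit of Rhee and Glynn (2015), arranged to preserve positivity.

**Lemma A.1.** *Let $F$ be a $C^4$ map from $\mathbb R^N$ to a probability simplex, with $|\partial^\alpha F_i|\le AF_i$ for all $i$ and $1\le|\alpha|\le4$, where $A\ge1$. Let $\Psi$ be as in Proposition 5.2. The family $x\mapsto F\big((\langle v_j,\Psi(x)\rangle)_{j\le N}\big)$ has a representation of cost at most $AN\sum_j\|v_j\|^2$.*

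*Proof.* Put $R=AN$ and $T=1/(2R)$, so that $|\Delta F|\le RF$ and $|\Delta^2F|\le R^2F$ coordinatewise. Define
$$\psi_t=F-t\Delta F+\frac{\Delta^2F}{2R^2}\quad(t<T),\qquad\psi_T=F-T\Delta F.$$
These vectors are nonnegative and sum to one. With the heat semigroup $H_t=e^{t\Delta}$, for $t<T$,
$$-\frac d{dt}\Big[e^{-R^2t^2}H_t(F-t\Delta F)\Big]=2R^2t\,e^{-R^2t^2}H_t\psi_t.$$
Let $\tau$ be the minimum of $T$ and a variable with survival function $e^{-R^2t^2}$. Integrating gives $F=\mathbb EH_\tau\psi_\tau$. Also $\mathbb E\tau^{-1}\le2R^2T+1/T=3R$.

Draw $\tau$, then $\theta_j\sim\mathcal N(v_j,2\tau I)$, and output from $\psi_\tau\big((\langle\theta_j,\Psi(x)\rangle)_j\big)$. In infinite dimension, $\theta_j$ is a sequence of independent coordinates, and the pairing converges almost surely for each $x$. The prior is the case $v=0$. The cost is $\mathbb E(4\tau)^{-1}\sum_j\|v_j\|^2\le R\sum_j\|v_j\|^2$. ∎

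In particular, if $h\le1/2$ is tame, the lemma applies to $(h,1-h)$ with $A=C$.

An *attempt* is a random rule with values in $[K]\cup\{\bot\}$. Some attempts carry a mark, *final*, which does not depend on $x$. A final attempt never returns $\bot$.

**Lemma A.2.** *Suppose an attempt costs at most $D$, is final with probability at least $\eta>0$, and at each $x$ returns $a\in[K]$ with probability proportional to $\pi(a|x)$. Then $\pi$ has a representation of cost at most $D/\eta$.*

*Proof.* Draw independent attempts until the first final one. At $x$, return the first output other than $\bot$. This is also the first such output in the infinite i.i.d. sequence, so its law is $\pi(\cdot|x)$. The cost is at most $\sum_{i\ge0}(1-\eta)^iD$. ∎

**Proof of Proposition 5.2.** Put $W=\sum_aw_a$ and
$$h(s)=\frac{e^{\chi_B(s)-B}-e^{-2B-2}}{2e},\qquad\frac\eta{1-\eta}=\frac{e^{-2B-2}}{2eW}.$$
The function $h$ is tame and at most $1/2$.

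With probability $\eta$, an attempt is final and outputs from $\pi_0(\cdot|x)$. Otherwise it draws $a$ with probability $w_a/W$, and accepts it with probability $h(\langle v_a,\Psi(x)\rangle)\,\pi_0(a|x)/w_a$. The total probability of returning $a$ is proportional to $\pi_0(a|x)e^{\langle v_a,\Psi(x)\rangle}$.

By Lemma A.1, the attempt costs at most $C(1-\eta)\sum_aw_a\|v_a\|^2/W$. Lemma A.2 gives the bound. The prior is the case $v=0$, which induces $\pi_0$. ∎

### A.2 Two lower bounds

For a random $\mu$ and a bounded $f$, the Donsker–Varadhan and Jensen inequalities give
$$\sup_\mu\mathrm{KL}(Q_\mu\|P)\ge\mathbb E_\mu\mathbb E_{Q_\mu}f(\mu,\theta)-\sup_\theta\ln\mathbb E_\mu e^{f(\mu,\theta)}.\tag{3}$$

Let $F$ be the LIG or softmax map from scores to probabilities. For a group $J$ of at least two actions and $u\ge0$, symmetry defines a slope $\gamma$ by
$$F_a(u\mathbf 1_J+h)=F_a(u\mathbf 1_J)+\gamma h_a+O(\|h\|^2),$$
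for $a\in J$ and $h$ supported on $J$ with zero sum.

**Lemma A.3.** *Let $0\le u<B$. Partition the actions into groups $J_1,\dots,J_M$ with sizes $k_j\ge2$ and slopes $\gamma_j$. Then*
$$\kappa_K(B)\ge(B-u)^2\sum_j\frac{\gamma_j^2k_j(k_j-1)}{2\Lambda_{k_j}}.$$

*Proof.* Work in $\mathbb R^M\oplus(\mathbb R^p)^M$, and let $\mathbf e_j$ be the basis of $\mathbb R^M$. For group $j$, of size $k$, let $(w_a)_{a\in J_j}$ be the unit vertices of a centered regular simplex in $\mathbb R^k$. The matrix with columns $w_a$ has squared operator norm $k/(k-1)$.

Take independent uniformly random isometries $O_j$ from $\mathbb R^{k_j}$ into the $j$-th copy of $\mathbb R^p$. For $a\in J_j$ and $g$ standard Gaussian in that copy, set
$$\mu_a=\sqrt{uB}\,\mathbf e_j+\sqrt{B(B-u)}\,O_jw_a,\qquad x_j(g)=\sqrt{u/B}\,\mathbf e_j+\sqrt{1-u/B}\,\frac g{\|g\|}.$$
Then $\|\mu_a\|=B$. At $x_j(g)$, action $a\in J_j$ has score $u+(B-u)\langle O_jw_a,g\rangle/\|g\|$, and all other actions have score zero. Define
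$$A_j(\theta)=\sum_{a\in J_j}\mathbb E_g\big[g\,\mathbf 1\{d_\theta(x_j(g))=a\}\big]w_a^\top.$$

Reassign all outputs outside $J_j$ to one action $a_0\in J_j$. By (2), the resulting matrix has squared Frobenius norm at most $k\Lambda_k/(k-1)$. Its average over $a_0$ is $A_j$, because $\sum_aw_a=0$. So $A_j$ obeys the same bound.

A standard Gaussian $p\times k$ matrix $G$ has a uniform polar factor $O$, and $\mathbb E[G|O]=b_{p,k}O$ for a scalar with $b_{p,k}/\sqrt p\to1$. By Jensen's inequality, for every $\theta$,
$$\ln\mathbb E\,e^{t\,b_{p,k}\langle O_j,A_j\rangle}\le\frac{t^2k\Lambda_k}{2(k-1)}.$$

On the other hand, exactness of the representation and the expansion of $F$ give
$$\mathbb E_{Q_\mu}\langle O_j,A_j\rangle=\sum_{a\in J_j}\mathbb E_g\big[\langle O_jw_a,g\rangle\,\pi_\mu(a|x_j(g))\big]=\gamma_jk(B-u)\frac{\mathbb E\|g\|}p+O_{K,B}(1/p).$$
Apply (3) with $f=\sum_jt_jb_{p,k_j}\langle O_j,A_j\rangle$, let $p\to\infty$, and optimize each $t_j$. ∎

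**Lemma A.4.** *Partition the actions into $M$ groups. Suppose that whenever one group has score $B$ and the others have score zero, the chosen action lies in that group with probability at least $\rho$. Then*
$$\kappa_K(B)\ge\rho M\big(\ln(1+\rho M)-1\big).$$

*Proof.* Assign the vectors $B\mathbf e_1,\dots,B\mathbf e_M$ to the groups by a uniform permutation. Let $Y$ count the $j$ for which $d_\theta(\mathbf e_j)$ lies in the group assigned $B\mathbf e_j$. Then $\mathbb E_{Q_\mu}Y\ge\rho M$.

For fixed $\theta$, any $l$ specified matches have probability at most $(M-l)!/M!$. Hence $\mathbb E_\mu\binom Yl\le1/l!$ and $\mathbb E_\mu(1+t)^Y\le e^t$. Use (3) with $f=Y\ln(1+t)$ and $t=\rho M$. ∎

### A.3 Proof of Theorems 4.1 and 5.1(i)

Write $KF_a(s)=1+\beta(s_a-\bar s)+O(\|s\|^2)$, where $\bar s$ is the mean score. For softmax, $\beta=1$. For LIG, $\partial_bF_a=\mathbb E[Z_b\mathbf 1\{a\text{ wins}\}]$, which gives $\beta=Km_K/(K-1)$.

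Lemma A.3 with one group and $u=0$ yields both lower bounds:
$$\kappa_K(B)\ge\kappa_*:=\frac{(K-1)\beta^2B^2}{2K\Lambda_K}.\tag{4}$$

The values $m_2=1/\sqrt\pi$ and $m_3=3/(2\sqrt\pi)$ give $e_2=e_3=1$. The partition of $\mathbb R^K$ by the largest coordinate has value $m_K^2/(K-1)$ in (2), and has $K$ cells of positive measure. Hence $e_K<1$ for $K\ge4$.

It remains to prove that $\kappa_K(B)\le(1+C\varepsilon)\kappa_*$ when $\varepsilon:=\beta B\le1/C$.

**Step 1: an expansion uniform in $K$.** We use Krivine's tensor-power device, as do Regev and Toner (2009). Series $f(x)=\sum_{j\ge0}\langle f_j,x^{\otimes j}\rangle$ with symmetric coefficients form a commutative Banach algebra under $\|f\|_*=\sum_j2^j\|f_j\|$. Each can be written as $\langle v,\Psi(x)\rangle$, where
$$\Psi(x)=\tfrac{\sqrt3}2\big(2^{-j}x^{\otimes j}\big)_{j\ge0},\qquad\|\Psi(x)\|=1,\qquad\|v\|\le2\|f\|_*.$$
The scores $s_a=\langle\mu_a,\cdot\rangle$ have norm at most $r=2B$. We claim that $\|K\pi_\mu(a|\cdot)\|_*\le C$ whenever $B\le1/(C\beta)$.

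For softmax, expand $e^{s_a}/\big(1+K^{-1}\sum_b(e^{s_b}-1)\big)$ as a geometric series. For LIG, use
$$\pi_\mu(a|\cdot)=\int\varphi(z-s_a)\prod_{b\ne a}\Phi(z-s_b)\,dz.$$
With $\varphi_r(z)=\varphi(z)e^{r|z|+r^2/2}=e^{r^2}\varphi(|z|-r)$, we have
$$\|\varphi(z-s_a)\|_*\le\varphi_r(z),\qquad\|\Phi(z-s_b)\|_*\le\Phi(z)+r\varphi_r(z).$$

Let $r\le1/(CL)$. On $|z|\le2L$ we have $\varphi_r\le2\varphi$ and $r\varphi_r\le\bar\Phi/2$. This region contributes at most $2\int\varphi\,((1+\Phi)/2)^{K-1}\le4/K$. On $|z|>2L$ we have $\varphi_r\le1/K$, so the product has norm at most $e$, while $\varphi_r$ has integral at most $2/K$. This proves the claim.

The part of degree $j$ is homogeneous of degree $j$ in $\mu$. Rescaling $\mu$ in the claim therefore gives
$$K\pi_\mu(a|\cdot)=1+\beta(s_a-\bar s)+E_a,\qquad\|E_a\|_*\le C\varepsilon^2.\tag{5}$$

**Step 2: three random actions.** Put $k=\min(K,3)$ and
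$$\zeta=\frac{\beta(K-1)}{Km_k(1-\varepsilon)}.$$
Draw a uniform $k$-subset $S$ of the actions. On $S$, play the LIG policy with parameters $\zeta(\mu_a-\bar\mu_S)$ in its Gaussian representation, where $\bar\mu_S$ is the mean over $S$. Call the resulting policy $\tilde\pi$. Since $m_k^2=(k-1)\Lambda_K$, its cost is
$$\frac{\zeta^2}2\cdot\frac{k-1}{K-1}\sum_a\|\mu_a-\bar\mu\|^2\le\frac{\kappa_*}{(1-\varepsilon)^2}.$$
We have $\mathbb E[s_a-\bar s_S\mid a\in S]=\frac{(k-1)K}{k(K-1)}(s_a-\bar s)$. Applying (5) to LIG policies with $k$ actions gives
$$K\tilde\pi(a|\cdot)=1+\frac\beta{1-\varepsilon}(s_a-\bar s)+\tilde E_a,\qquad\|\tilde E_a\|_*\le C\varepsilon^2.$$

**Step 3: the correction.** Define $\pi'$ by $\pi_\mu=(1-\varepsilon)\tilde\pi+\varepsilon\pi'$. Its coordinates sum to one. The linear terms cancel, so $\|K\pi'(a|\cdot)-1\|_*\le C\varepsilon\le1/2$.

Taking logarithms in the algebra shows that $\pi'$ is a softmax policy with features $\Psi$ and radius at most $C\varepsilon$. By Proposition 5.2 with uniform $\pi_0$, it costs at most $C\varepsilon^2$. The mixture costs at most $\kappa_*/(1-\varepsilon)+C\varepsilon^3$. Since $\kappa_*\asymp\varepsilon^2$, the proof is complete. ∎

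### A.4 Proof of Theorem 4.2

For $B\le L$, put $V=Ke^{-(L-B)^2/2}=e^{BL-B^2/2}$. The first three steps show that $\kappa^{\rm G}_K(B)\le CL^{15}V$.

Let $T=C_2L$, where the absolute constant $C_2$ is chosen in Step 3. Put
$$\sigma=\frac1{2L(T+1)},\qquad v_a=\sqrt{1+\sigma^2}\,\mu_a,\qquad s_a(x)=\langle v_a,x\rangle.$$
Then $\|v_a\|\le B':=B+1/L\le2L$. For independent standard Gaussian vectors $Z,Z'$, let $G(s)$ be the law of $\arg\max(s+Z+\sigma Z')$. We have $\pi^{\rm G}_\mu(\cdot|x)=G(s(x))$. Define the nonempty list
$$S=\Big\{a:\ s_a(x)+Z_a\ge\max_b\{s_b(x)+Z_b\}-1/L\ \text{ for some }x\Big\}.$$

**Step 1: the list is short.** Any finite family of vectors of norm at most $B'$ has a member within $B'$ of its mean, since the mean squared distance is at most $B'^2$. Removing such members one at a time, we can label the actions so that $\|v_j-\bar v_j\|\le B'$, where $\bar v_j$ is the mean of $v_1,\dots,v_j$.

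Let $N=\lceil CL^6\rceil$ and $j\ge2N$. Define $t\in[0,L]$ by $\bar\Phi(t)=N/j$, and let $I=\{b\le j:Z_b\ge t\}$. Chernoff's bound gives $|I|\ge N/2$ except with probability $e^{-N/8}$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994): independent centered vectors of norm at most $M$ and total second moment at most $w$ have a sum of norm above $y$ with probability at most $2\exp(-y^2/(2w+2My/3))$. Apply it to
$$\sum_{b\in I}(v_b-\bar v_j)=\sum_{b\le j}\big(\mathbf 1\{b\in I\}-N/j\big)(v_b-\bar v_j),$$
with $M=2B'$, $w=NB'^2$ and $y=N/(2L)$. The failure probability is at most $2e^{-N/(40L^4)}$.

So both events hold with probability at least $1-1/K$. When they do, averaging over $I$ gives
$$\max_b\{s_b(x)+Z_b\}\ge\langle\bar v_j,x\rangle+t-1/L\qquad\text{for every }x.$$
Then $j\in S$ forces $Z_j\ge t-B''$, where $B''=B+3/L$. The function $t^2-(t-B'')_+^2$ is nondecreasing on $t\ge0$, so
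$$\bar\Phi(t-B'')\le CL\,\bar\Phi(t)\,e^{(L^2-(L-B'')_+^2)/2}\le CL\,\frac Nj\,V.$$
Summing over $j$ yields $\mathbb E|S|\le2N+1+CL^3NV\le CL^9V$.

**Step 2: the main component.** Draw $Z$, which is free, and record $S$. The prior chooses a uniform size and then a uniform subset of that size, so recording $S$ costs at most $(1+|S|)\ln K$.

For $a\in S$, draw $\theta_a\sim\mathcal N(v_a,\sigma^2I)$, against the prior $\mathcal N(0,\sigma^2I)$. Output $\arg\max_{a\in S}\{\langle\theta_a,x\rangle+Z_a\}$. This defines a policy $\tilde\pi$ of cost at most $CL^6\,\mathbb E|S|\le CL^{15}V$.

**Step 3: the correction.** Let $h$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-T,T]$ and zero outside $[-T-1,T+1]$, with derivatives up to order four bounded by $C$. For any $z\in\mathbb R^K$ and nonempty $S\subseteq[K]$, define
$$D_{z,S}(s)=\mathbb E_{Z'}\Big[\Big(1-\prod_bh(Z'_b)\Big)\big(\mathbf e_{a_{[K]}}-\mathbf e_{a_S}\big)\Big],$$
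where $a_J$ maximizes $s+z+\sigma Z'$ over $J$. Given $(z,S)$, this function does not depend on $\mu$, and its coordinates sum to zero.

If the product is nonzero, then $\sigma\|Z'\|_\infty\le1/(2L)$. In that case, at $s=s(x)$, the overall winner belongs to the list. Therefore
$$\pi_\mu^{\rm G}(\cdot|x)-\tilde\pi(\cdot|x)=\mathbb E_ZD_{Z,S}(s(x)).\tag{6}$$

The function $D_{z,S}$ is the convolution of a bounded function with a Gaussian kernel cut off to $\|Z'\|_\infty\ge T$. Differentiating the kernel and applying Cauchy–Schwarz gives, coordinatewise,
$$|\partial^\alpha D_{z,S}|\le C\sigma^{-4}\big(Ke^{-T^2/2}\big)^{1/2},\qquad0\le|\alpha|\le4.\tag{7}$$

Apply the clamp $\chi_{2L}$ to each coordinate of $s$. Then $G\circ\chi_{2L}$ has derivatives up to order four bounded by $C$, and its coordinates are at least $\omega:=\bar\Phi(7L)/2\ge K^{-C}$. Consider
$$F_{z,S}=G\circ\chi_{2L}+\frac{1-\varepsilon}\varepsilon D_{z,S}.$$
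If the right side of (7) is at most $\varepsilon\omega/2$, Lemma A.1 applies to $F_{z,S}$ with $A=C/\omega$. Drawing $Z$, recording $S$ and representing $F_{Z,S}(s(x))$ then costs at most $K^{C_1}$, where $C_1$ is absolute and does not depend on $\varepsilon$ or $C_2$.

Set $\varepsilon=K^{-C_1}$. Since $e^{-T^2/2}=K^{-C_2^2}$, a large absolute $C_2$ ensures the condition on (7) for every $K\ge2$. Mix this component, with weight $\varepsilon$, and $\tilde\pi$, with weight $1-\varepsilon$. By (6), the mixture is exactly $\pi^{\rm G}_\mu$. Its cost is at most $CL^{15}V+1$.

**Step 4: the lower bound for $1/(CL)\le B\le L$.** Put $n_0=\lfloor e^{(L-B)^2/2}\rfloor$, and form $M=\lfloor K/n_0\rfloor\ge V/2$ groups of size at least $n_0$. A group with score $B$ wins if one of its noises exceeds $L-B$ and all noises outside it are below $L$. This has probability at least $\rho=1/(CL)$.

If $\rho M\ge7$, Lemma A.4 gives $\kappa_K^{\rm G}(B)\ge\rho M$. Otherwise, (4) gives $\kappa^{\rm G}_K(B)\ge1/C\ge\rho M/(7C)$. In both cases $\kappa^{\rm G}_K(B)\ge V/(CL)$.

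**Step 5: large radii.** For $B>L$, use Lemma A.3 with groups of size $k\in\{2,3\}$ and $u=\sqrt{BL}$. The slope is $\mathbb E[(Z_a-Z_b)\mathbf 1\{a\text{ wins}\}]$ for distinct $a,b$ in the group. Without the outside actions it would equal $m_k/(k-1)$.

An outside action beats $a$ with probability at most $Ke^{-u^2/4}$. By Cauchy–Schwarz, the two slopes differ by at most $(2e^{L^2/2-BL/4})^{1/2}$. As $B/L\to\infty$, this error and $u/B$ tend to zero uniformly in $K$. Each group then contributes $(1-o(1))kB^2/2$, so $\mathcal E_K(B)\to1$.

It remains to collect the ranges. Theorem 4.1 covers $B\le1/(CL)$. Steps 1–4 cover $1/(CL)\le B\le L$, after division by $KB^2/2$. Step 5 covers $B\ge CL$. For $L\le B\le CL$, use $\kappa_K^{\rm G}(B)\ge\kappa_K^{\rm G}(L)\ge K/(CL)$ and $\mathcal E_K\le1$. ∎

### A.5 Proof of Theorem 5.1(ii)

For $B$ below any absolute constant, both bounds follow from (4) and Proposition 5.2. We may therefore assume that $B$ is large.

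**Lower bound.** Form $M=\lfloor e^B\rfloor\le K$ groups of size at least $K/(2M)$. Lemma A.4 applies with $\rho=1/3$ and gives $\kappa^{\rm S}_K(B)\ge Be^B/C$.

**Upper bound.** By Lemma A.2, it suffices to build an attempt of cost $CB$ that is final with probability at least $e^{-B}/C$.

**Step 1: centering.** By Brouwer's theorem, there is a point $m$ in the convex hull of the $\mu_a$ such that
$$m=\sum_aq_a\mu_a,\qquad q_a\propto e^{r_a},\qquad r_a=\|\mu_a-m\|\le2B.$$
Then $\sum_aq_ar_a^2\le B^2$. Drawing $a\sim q$ against a uniform prior costs at most $2B$.

Put $s_a(x)=\langle\mu_a-m,x\rangle-r_a\le0$, so that $\pi^{\rm S}_\mu(a|x)\propto q_ae^{s_a(x)}$. We have $s_a=\langle v_a,\Psi\rangle$ with
$$\Psi(x)=(x,1)/\sqrt2,\qquad v_a=\sqrt2(\mu_a-m,-r_a),\qquad\|v_a\|=2r_a.$$

A *block* is a sequence $a_1,\dots,a_N$ of $N=\lceil8B^2\rceil$ independent draws from $q$. Call it *good* if $\|N^{-1}\sum_jv_{a_j}-\sum_aq_av_a\|\le1$. By Chebyshev's inequality, this has probability at least $1/2$. Since $\sum_aq_as_a(x)=-\sum_aq_ar_a\ge-B$, Jensen's inequality shows that a good block satisfies
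$$\frac1N\sum_je^{s_{a_j}(x)}\ge e^{-B-1}\qquad\text{for every }x.\tag{8}$$

**Step 2: exponential coins.** Regev and Toner (2009, Theorem 1.1) give a public-coin protocol with two bits of one-way communication, in which parties holding unit vectors $u$ and $x$ output signs whose product has mean $\langle u,x\rangle$. Record the sender's message and sign against a uniform prior. This gives a coin with success probability $(1+\langle u,x\rangle)/2$ and cost at most $3\ln2$.

The product of $J\sim\mathrm{Poisson}(2t)$ independent copies has mean $e^{t(\langle u,x\rangle-1)}$. With the prior $P(J=j)=2^{-j-1}$, it costs at most $(1+8t)\ln2$. Thus, for $0<y\le1$, the coin $e^{ys_a(x)}$ costs at most $1+12yB$.

**Step 3: splitting the acceptance probability.** Set
$$k=\lceil3\log_2B\rceil\ge5,\qquad\omega=4^{-k}\le B^{-6},\qquad\eta=e^{-B-2}/4,$$
$$g(s)=(1-e^{s/k})_+^k,\qquad\ell(s)=e^{\chi(s)}\big(\omega+(1-\omega)g(s)\big).$$
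Since $e^sg(s)\le4^{-k}$, we have $\ell\le4\omega$. With $y=(1-e^{s/k})_+$, differentiation gives, for $1\le j\le4$,
$$|g^{(j)}|\le Cy^{k-4}\le4^4C(y^k+\omega).$$
Hence $\ell$ is tame.

For $s\in\mathbb R^N$, define
$$D(s)=\frac1N\sum_je^{\chi(s_j)},\qquad\tilde D=\exp\big(-B-1-\chi(-B-1-\ln D)\big),\qquad f(s)=\frac{\eta\,e^{\chi(s_1)}}{\tilde D(s)}.$$
These functions are tame, and $\tilde D\ge\max(D,e^{-B-2})$. Consequently $f\le\min(e^{\chi(s_1)}/4,\ \eta N)$. By (8), $\tilde D=D$ at the scores of a good block.

We claim that $f(s)\le\ell(s_1)/2$ everywhere.

- If $s_1\le-k\ln(2k)$, then $g(s_1)\ge1/2$, so $\ell(s_1)\ge e^{\chi(s_1)}/2$.
- Otherwise $\ell(s_1)\ge(8k)^{-k}$. This is at least $2\eta N$ for large $B$, because $k\ln(8k)=o(B)$.

It follows that both $\ell(s_1)/(8\omega)$ and $(\ell(s_1)-f(s))/(8\omega)$ are tame and at most $1/2$.

**Step 4: the attempt.** Choose one of three procedures, with probabilities proportional to $1$, $8\omega$ and $\eta$. In the last two, $s=(s_{a_j}(x))_{j\le N}$.

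1. Draw $a\sim q$, one coin $e^{s_a}$, $k$ coins $e^{s_a/k}$, and a free coin of mean $1-\omega$. Accept $a$ if the first coin, the free coin and at least one of the $k$ coins succeed. The acceptance probability is $e^{s_a}-\ell(s_a)$, and the cost is at most $CB$.

2. Draw a block and record whether it is good. Accept $a_1$ with probability $(\ell(s_1)-\mathbf 1_{\rm good}f(s))/(8\omega)$. By Lemma A.1, the cost is at most $2BN+\ln2+CN^2B^2\le CB^6$.

3. Draw a block and record whether it is good. If it is not, return $\bot$. If it is, mark the attempt final and return $a_j$ with probability $e^{s_j}/\sum_ie^{s_i}$. These probabilities are tame, so the cost is again at most $CB^6$.

By exchangeability, the third procedure returns $a$ with probability $\mathbb E[\mathbf 1\{a_1=a\}\mathbf 1_{\rm good}f(s)]/\eta$. After weighting, this cancels the term subtracted in the second procedure. The attempt therefore returns $a$ with probability
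$$\frac{q_a\big(e^{s_a}-\ell(s_a)\big)+q_a\ell(s_a)}{1+8\omega+\eta}\ \propto\ \pi^{\rm S}_\mu(a|x).$$
It costs at most $CB+C(\omega+\eta)B^6\le CB$, and it is final with probability at least $\eta/4$. Lemma A.2 gives $\kappa_K^{\rm S}(B)\le CBe^B$. ∎
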